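# Nesting the Probes: The Third Law Makes Quantum Ground Energies Subexponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best general algorithms for the ground energy of a local Hamiltonian on $n$ qubits to inverse-polynomial accuracy, or for its partition function at polynomially small temperature, take $2^{\Theta(n)}$ time and memory. We show that thermal entropy controls this cost, whatever the signs or the spectral gap. We construct an unbiased, polynomial-memory estimator of $\mathrm{tr}(e^{-\beta H})$ by nesting Hutchinson probes inside repeated squaring. Cooling from inverse temperature $\tau$ to $\beta$ multiplies its running time by $\exp(O(\int_\tau^\beta S(t)\,dt/t))$, up to polynomial factors, where $S(t)$ is the entropy of the Gibbs state. For spins or fermions on a lattice of dimension $D\ge2$ whose entropy density vanishes as the $\alpha$-th power of the temperature, both problems take time $\exp(O(n^{1-\alpha/(D(\alpha+1))}))$. Low-temperature real-time correlations at polynomial times cost one more logarithm in the exponent. Using the recently announced subexponential counting algorithms, we also obtain time $2^{o(n)}$ on arbitrary coupling graphs, for every local spin system of extensive strength that obeys the third law of thermodynamics.

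## 1 Introduction

The partition function $Z(\beta)=\mathrm{tr}(e^{-\beta H})$ determines the thermodynamics of a Hamiltonian $H$ on $n$ qubits. At $\beta=\mathrm{poly}(n)$ it also determines the ground energy $E_0$ to inverse-polynomial accuracy. This regime is central to the study of frustrated magnets and correlated electrons, and it is a main target for quantum computers.

Classical methods are expensive there. Stochastic trace estimation takes time $2^n\mathrm{poly}(n)$ and stores vectors of length $2^n$ [9]. Dubey, Sehanobish and Choromanski [13] removed the vectors with an unbiased random-walk estimator, but their sample bound is $\exp(O(\beta nd))$ for coupling degree $d$. Guo, Cheng, Rebentrost and Pan [14] reached subexponential time for $Z$ at fixed temperature, and for $E_0$ up to an extensive error. They ask whether high-precision ground energies without a gap, and dynamics at polynomial times, mark the onset of exponential quantum advantage.

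We show that for systems obeying the third law, ground energies do not. On lattices with a power-law entropy, neither does low-temperature dynamics. The estimator of [13] writes $e^{-\beta H}$ as a square and places a random probe between the two factors. We repeat this step inside each factor. The number of probes needed to double $\beta$ is a constant times the inverse purity of the Gibbs state, so the doublings become cheaper as the system cools.

**Setting and Models.** Let $H=\sum_a c_aP_a$, with rational coefficients and non-identity Pauli strings $P_a$, and let $M=\sum_a|c_a|$. Throughout, the input length, $M$, $1/\epsilon$, $1/\delta$ and the rational parameters $\beta>0$ and $\tau\ge1$ are at most $\mathrm{poly}(n)$. We treat two classes.

1. **Lattice models.** Qubits or fermionic modes occupy a $D$-dimensional cube, $O(1)$ per site. Terms have bounded range, and their total weight at each site is $O(1)$. Fermionic terms are even Majorana monomials. This class includes the transverse-field Ising, XXZ and Hubbard models, with any frustration or chemical potential.
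2. **Arbitrary coupling graphs.** Each term acts on $O(1)$ qubits, and $M=O(n)$.

Define the Rényi-2 entropy of the Gibbs state and its integral by
$$S(t)=\ln\frac{Z(t)^2}{Z(2t)},\qquad \mathcal S(\tau,\beta)=\int_\tau^{\max(\tau,\beta)}S(t)\,\frac{dt}{t}.\tag{1}$$
Since $S$ is at most the von Neumann entropy, bounds on the usual entropy apply to it. We use three forms of the third law for a family of Hamiltonians.

- **Plain:** $\lim_{t\to\infty}\limsup_{n\to\infty}S(t)/n=0$.
- **Integrable:** $S(t)\le n\,s(t)+o(n/\log n)$ uniformly in $t\ge1$, where $\int_1^\infty s(t)\,dt/t<\infty$.
- **Power law with exponent $\alpha>0$** (on lattices): $S(t)\le C(nt^{-\alpha}+n^{1-1/D})$ for $t\ge1$.

**Contributions.**

- **An entropy bound for every Hamiltonian.** Our estimator is unbiased and uses polynomial memory. Cooling costs $\exp(O(\mathcal S(\tau,\beta)))$ (Theorems 3.3 and 3.6). The algorithm measures the entropy as it runs, so its correctness needs no third law.
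- **Lattices.** Under a power law and for $D\ge2$, computing $Z(\beta)$, $E_0$ and thermal expectations takes time $\exp(O(n^\gamma))$, where $\gamma=1-\frac{\alpha}{D(\alpha+1)}$ (Corollary 3.7). Low-temperature dynamics takes time $\exp(O(n^\gamma\log n))$ (Theorem 3.10).
- **Arbitrary graphs.** The plain third law gives time $2^{o(n)}$. The integrable law gives the same time with polynomial memory (Theorem 3.9). This result alone relies on the counting preprints [12, 22].

**Organization.** Section 2 reviews earlier work. Section 3.1 presents the estimator, and Sections 3.2–3.4 adapt it to the two classes and to dynamics. Section 4 examines the third-law hypothesis. The longer proofs are in the appendices.

## 2 Related Work

**Stochastic trace estimation.** Random sign probes are due to Hutchinson [18]. That purity governs the error of random-state thermal estimates is familiar in physics [15]. Matrix product probes and their moment bounds come from [23, 10], and [10] applies them to partition functions when the exponential can be applied as a tensor network. Lemma 3.1 is a sign-valued version of those bounds. Theorem 3.4 uses the standard idea of reading eigenvalues from a sketch [4].

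**Recursion in time and space.** Halving the time interval to save memory is Savitch's idea [24], applied to quantum circuits in [2]. It pays the full Hilbert space dimension at every level. Multilevel blocking [19] uses stored samples at doubling time scales to mitigate the sign problem. Sampling the interactions across a spatial cut is used in circuit cutting [16].

**Entropy and tensor networks.** Bounds on the density of states or the heat capacity are known to limit entanglement and to give tensor network approximations [17, 20, 8]. Algorithms are known for chains with polynomially many low-energy states [6] and for locally gapped frustration-free planar models [1]. To our knowledge, no subexponential algorithm for $E_0$ at inverse-polynomial accuracy was known under a power-law entropy bound, even with unrestricted memory.

**Subexponential counting.** The preprints [12, 22] count solutions of sparse formulas in subexponential time. Building on them, [14] estimates $Z$ in time $2^{O(n/(\log n)^{1/4})}$ when $\beta M=O(n)$. This is the closest earlier result. Section 3.3 takes from it the use of random products of local factors and their second-moment bound, which we reprove.

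## 3 Nesting the Probes

Put $\tilde Z(t)=e^{tE_0}Z(t)$. Since $1\le\tilde Z(2t)\le\tilde Z(t)$,
$$\ln\tilde Z(t)\le S(t)\le2\ln\tilde Z(t).\tag{2}$$
Also $S(t)\le n\ln2$. The function $S$ is nonincreasing, because $S'(t)=2U(2t)-2U(t)$ and the mean energy $U$ is nonincreasing.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for Schatten norms. Time and memory bounds hold outside an event of probability $\delta$. Appendix C accounts for the bit lengths.

### 3.1 Nested Probe Estimator (NPE)

A *probe with constant $\kappa$* is a random vector $z\in\mathbb R^{2^n}$ with $\mathbb E\,zz^\top=I$ and $\mathbb E\|Az\|^4\le\kappa\|A\|_F^4$ for every complex matrix $A$. By Cauchy–Schwarz,
$$\mathbb E\,\|Az\|^2\|A'z\|^2\le\kappa\|A\|_F^2\|A'\|_F^2.\tag{3}$$

To obtain probes with short descriptions, split the qubits into $p$ consecutive blocks. Let $\chi_0=\chi_p=1$, and let $\chi_i=\chi$ otherwise. For each block $i$ and each $a\in[\chi_{i-1}]$, independently draw a vector $\xi_{i,a}$ of 4-wise independent uniform signs. Summing over $a_i\in[\chi_i]$, set
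$$z(x_1,\dots,x_p)=\chi^{-(p-1)/2}\sum_{a_0,\dots,a_p}\ \prod_{i=1}^p\xi_{i,a_{i-1}}(x_i,a_i).$$

**Lemma 3.1.** *This vector is a probe with constant $3(1+2/\chi)^{p-1}$.*

*Proof.* Let $A_p=A$ and contract one block at a time:
$$A_{i-1}(\cdot,a)=\chi_{i-1}^{-1/2}\sum_{x_i,a'}A_i(\cdot,x_i,a')\,\xi_{i,a}(x_i,a').$$
Then $A_0=Az$. Given $A_i$, the quantity $\|A_{i-1}\|_F^2$ is the mean of $\chi_{i-1}$ independent forms $\xi^\top C\xi$, where $C$ is real positive semidefinite with trace $\|A_i\|_F^2$. Each form has mean $\mathrm{tr}\,C$ and variance at most $2\|C\|_F^2\le2(\mathrm{tr}\,C)^2$.

Each contraction therefore preserves the second moment of the norm and multiplies its fourth moment by at most $1+2/\chi_{i-1}$. The identity $\mathbb E\|Az\|^2=\|A\|_F^2$ for all $A$ gives $\mathbb E\,zz^\top=I$. □

A *$B$-sampler for $A$* is a procedure whose coins determine a random matrix $\hat A$ with
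$$\mathbb E\hat A=A,\qquad\mathbb E\|\hat A\|_F^2\le2B.$$
Given $u$ and $v$, each a signed Pauli string applied to a probe, it returns $u^\top\hat Av$. Every call uses fresh coins.

From a sampler for $A$ we build one for $A^2$, using independent copies and independent probes:
$$\widehat{A^2}=\frac1m\sum_{i=1}^m\hat A_i\,z_iz_i^\top\hat A_i',\qquad u^\top\widehat{A^2}\,v=\frac1m\sum_{i=1}^m(u^\top\hat A_iz_i)(z_i^\top\hat A_i'v).\tag{4}$$
Each random matrix is queried exactly once, so none has to be stored.

**Lemma 3.2 (Squaring and closing).**

*(a) The matrix in (4) has mean $A^2$ for every $m$. If it is built from a $B$-sampler, $B'\ge\|A^2\|_F^2$ and $m\ge4\kappa B^2/B'$, then it is a $B'$-sampler.*

*(b) Let $r$ be even. Take independent random matrices $\hat A_1,\dots,\hat A_r$ with means $A_i$, and independent probes $z_1,\dots,z_r$, with $z_{r+1}=z_1$. Then $Y=\prod_iz_i^\top\hat A_iz_{i+1}$ satisfies*
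$$\mathbb EY=\mathrm{tr}(A_1\cdots A_r),\qquad\mathbb E|Y|^2\le\kappa^r\prod_i\mathbb E\|\hat A_i\|_F^2.$$

*Proof.* Both means follow from independence and $\mathbb E\,zz^\top=I$.

(a) One summand has squared Frobenius norm $\|\hat Az\|^2\|\hat A'^\top z\|^2$, with expectation at most $4\kappa B^2$ by (3). The average therefore has second moment at most $\|A^2\|_F^2+4\kappa B^2/m\le2B'$.

(b) Condition on the matrices and the even-indexed probes. Each odd-indexed $z_i$ occurs in two factors. By (3), averaging their squared moduli over $z_i$ gives at most $\kappa\|\hat A_{i-1}^\top z_{i-1}\|^2\|\hat A_iz_{i+1}\|^2$, with indices taken cyclically. Each even-indexed probe now occurs in two such norms, and (3) applies again. □

For $A=e^{-tH/2}$ we have $\|A\|_F^2=Z(t)$ and $\|A^2\|_F^2=Z(2t)$. Part (a) thus asks for $m\ge4\kappa e^{S(t)}$ probes. The dimension $2^n$ does not appear.

The recursion starts from *leaf samplers*, meaning $Z(t)$-samplers for $e^{-tH/2}$ at rational $0<t\le8\tau$. Sections 3.2 and 3.3 construct them. We assume $\epsilon\le1/2$ and round $\kappa$ up to an integer.

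**Algorithm 1** Nested Probe Estimator

**Objective:** Estimate $\mathrm{tr}(Oe^{-\beta H})$ for a Pauli string $O$, possibly $O=I$.

1. Let $J\ge0$ be the least integer with $\beta2^{-J}\le8\tau$. Set $t_j=\beta2^{j-J}$ and $R=\lceil4\kappa^2(J+2)/(\delta\epsilon^2)\rceil$.
2. **function** Query$(j,u,v)$. If $j\le0$, call the leaf sampler for $e^{-t_jH/2}$. Otherwise return the mean of Query$(j-1,u,z)\cdot{}$Query$(j-1,z,v)$ over $m_{j-1}$ fresh probes $z$.
3. **function** Trace$(j,O)$. Return the mean real part of Query$(j,O^\top z,z')\cdot{}$Query$(j,z',z)$ over $R$ fresh pairs $z,z'$.
4. Set $\hat Z_{-1}={}$Trace$(-1,I)$.
5. For $j=0,\dots,J-1$, set $\hat Z_j={}$Trace$(j,I)$ and $m_j=\lceil24\kappa\hat Z_{j-1}^2/\hat Z_j\rceil$, clipped to $[1,109\kappa2^n]$. If $\hat Z_j=0$, set $m_j=1$.
6. **return** Trace$(J,O)$.

**Theorem 3.3 (Cost of cooling).** *For every $H$, the output of Algorithm 1 has mean $\mathrm{tr}(Oe^{-\beta H})$. With probability at least $1-\delta$, its error is at most $\epsilon Z(\beta)$ and it makes at most*
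$$\mathrm{poly}(n)\,\kappa^{O(\log n)}\exp\big(2\mathcal S(\tau,\beta)\big)$$
*leaf calls. Besides one leaf call, it holds $O(\log n)$ probes, counters and partial sums. (Proof in Appendix A.)*

If memory is unrestricted, only the entropy at one temperature matters.

**Theorem 3.4 (Cooling with memory).** *With probability at least $1-\delta$, one can estimate $Z(\beta)$ to relative error $\epsilon$ using $\mathrm{poly}(n,\kappa,e^{S(\tau)})$ leaf calls and further operations. (Proof in Appendix A.)*

Both theorems give ground energies. Indeed $e^{-\beta E_0}\le Z(\beta)\le2^ne^{-\beta E_0}$, so a factor-two estimate at $\beta=(n+1)/\epsilon$ determines $E_0$ within $\epsilon$.

### 3.2 Adaptation for Lattice Spins and Fermions

A *dissection* is a binary tree of depth $O(\log n)$ that recursively splits the qubits down to singletons. Number the qubits in leaf order, so that each node $\Lambda$ is an interval. Assign each term to the smallest node containing its support, and let $w_\Lambda$ be the sum of $|c_a|$ over the terms assigned to $\Lambda$. The *width* $w$ is the largest sum of the $w_\Lambda$ along a path from the root to a leaf.

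On a lattice, repeatedly halve the longest side. The cross-sections decrease geometrically for $D\ge2$, giving $w=O(n^{1-1/D})$. For $D=1$ we get $w=O(\log n)$. For fermions, apply the Jordan–Wigner transformation in leaf order. An even monomial on the modes of $\Lambda$ becomes a Pauli string supported in $\Lambda$, so the same bounds hold.

Here we use single-qubit blocks, independent signs and $\chi=n^2$ in Lemma 3.1. The probes are rational matrix product states with $\kappa\le3e^{1/2}<5$.

**Proposition 3.5.** *Let $\zeta$ have rational real and imaginary parts, with $t=2\,\mathrm{Re}\,\zeta>0$ and $|\zeta|\le\mathrm{poly}(n)$. There is a $Z(t)$-sampler for $e^{-\zeta H}$ that uses polynomial memory and time $\mathrm{poly}(n)\,e^{5|\zeta|w}$.*

*Proof.* Let $H_\Lambda$ be the sum of the terms supported in $\Lambda$, and let $Z_\Lambda=\mathrm{tr}\,e^{-tH_\Lambda}$, with the trace over $\Lambda$. A *schedule* $\sigma$ consists of times $0<s_1<\dots<s_r<1$ and Pauli strings $Q_1,\dots,Q_r$ on $\Lambda$. Define
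$$G_\Lambda(\sigma)=e^{-\zeta(1-s_r)H_\Lambda}Q_r\cdots e^{-\zeta(s_2-s_1)H_\Lambda}Q_1e^{-\zeta s_1H_\Lambda}.$$
We have $\|e^{-\zeta sH_\Lambda}\|_{2/s}=Z_\Lambda^{s/2}$, and the time gaps sum to one. Hölder's inequality for Schatten norms gives
$$\|G_\Lambda(\sigma)\|_F^2\le Z_\Lambda\quad\text{for every schedule }\sigma.\tag{5}$$
By induction on the tree, we construct for every $\sigma$ an unbiased estimate $\hat G_\Lambda(\sigma)$ with $\mathbb E\|\hat G_\Lambda(\sigma)\|_F^2\le2Z_\Lambda$. The root with the empty schedule is the required sampler.

*Construction.* Draw $\ell\ge0$ with probability $2^{-\ell-1}$. Independently draw $\ell$ uniform times, and $\ell$ terms $a_1,\dots,a_\ell$ assigned to $\Lambda$ with probabilities $|c_a|/w_\Lambda$. Insert them into $\sigma$ to obtain $\sigma^+$, and set
$$\omega=\frac{2^{\ell+1}(-\zeta w_\Lambda)^\ell}{\ell!}\prod_i\mathrm{sgn}(c_{a_i}).$$
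If $w_\Lambda=0$, take $\ell=0$ and $\omega=1$. Let $\Lambda'$ and $\Lambda''$ be the children of $\Lambda$. Pauli strings are tensor products, so the Dyson expansion in $H_\Lambda-H_{\Lambda'}-H_{\Lambda''}$ reads
$$G_\Lambda(\sigma)=\mathbb E\big[\omega\,G_{\Lambda'}(\sigma^+|_{\Lambda'})\otimes G_{\Lambda''}(\sigma^+|_{\Lambda''})\big].$$
Replace the two factors by conditionally independent recursive estimates. Let $\hat G_\Lambda(\sigma)$ be the mean of $m_\Lambda$ independent copies of the result, where $8\le m_\Lambda e^{-5|\zeta|w_\Lambda}\le16$. At a leaf, the ordered product of the Pauli matrices in $\sigma^+$ takes the place of the tensor product.

*Second moment.* First,
$$\mathbb E|\omega|^2\le\sum_\ell\frac{2^{\ell+1}(|\zeta|w_\Lambda)^{2\ell}}{\ell!^2}\le2e^{2\sqrt2|\zeta|w_\Lambda}\le2e^{3|\zeta|w_\Lambda}.$$
Weyl's inequality gives $Z_{\Lambda'}Z_{\Lambda''}\le e^{2|\zeta|w_\Lambda}Z_\Lambda$. One copy therefore has second moment at most $8e^{5|\zeta|w_\Lambda}Z_\Lambda$. The same holds at a leaf, where the Pauli product has squared norm $2\le e^{2|\zeta|w_\Lambda}Z_\Lambda$. Averaging and (5) give the bound $2Z_\Lambda$.

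*Evaluation.* For matrix product states $u$ and $v$, let $u_\Lambda(x)$ and $v_\Lambda(y)$ be the products of their matrices over $\Lambda$. The map
$$\mathcal T_\Lambda(G)=\sum_{x,y}G_{xy}\,u_\Lambda(x)\otimes v_\Lambda(y)$$
is linear and takes values in matrices of polynomial size. It satisfies $\mathcal T_\Lambda(G'\otimes G'')=\mathcal T_{\Lambda'}(G')\mathcal T_{\Lambda''}(G'')$, and at the root it equals $u^\top Gv$. Evaluate it depth first, holding one schedule and $O(1)$ matrices per level. The number of iterations at a node is the product of the $m_\Lambda$ along its path from the root, which is at most $16^{O(\log n)}e^{5|\zeta|w}$. □

Combining Proposition 3.5 with Theorem 3.3 proves the following.

**Theorem 3.6.** *Given any $H$, a dissection of width $w$ and any $\tau\ge1$, the NPE is unbiased for $\mathrm{tr}(Oe^{-\beta H})$. With probability at least $1-\delta$, it has error at most $\epsilon Z(\beta)$, uses polynomial memory, and runs in time*
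$$\mathrm{poly}(n)\,\exp\big(20\tau w+2\mathcal S(\tau,\beta)\big).$$

**Corollary 3.7.** *Let a lattice model with $D\ge2$ obey the power law with exponent $\alpha$, and put $\gamma=1-\frac{\alpha}{D(\alpha+1)}$. In time $\exp(O(n^\gamma))$ and polynomial memory, one can estimate $Z(\beta)$ to inverse-polynomial relative error, and $E_0$ and thermal Pauli expectations to inverse-polynomial additive error. For $D=1$ the exponent gains a factor $\log n$.*

*Proof.* The power law gives $\mathcal S(\tau,\beta)=O(n\tau^{-\alpha}+n^{1-1/D}\log n)$. Take $\tau=\lceil n^{1/(D(\alpha+1))}\rceil$. □

### 3.3 Adaptation for Arbitrary Coupling Graphs

An expander has no dissection of small width. Here we evaluate the leaves with the following result.

**Fact 3.8** ([12, 22]; for circuits, [7, Theorem 4]). *The satisfying inputs of a fan-in-two Boolean circuit with $s$ gates and $O(s)$ inputs can be counted deterministically in time $2^{O(s/\sqrt{\log s})}$ and polynomial space.*

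**Theorem 3.9.** *Let $H$ have terms on $O(1)$ qubits and $M=O(n)$. For every $\tau\ge1$, the guarantees of Theorem 3.6 hold with running time*
$$\exp\Big(O\big(\tau n/(\log n)^{1/4}+\mathcal S(\tau,\beta)\big)\Big).$$
*Without the memory bound and unbiasedness, $Z(\beta)$ can be estimated with $S(\tau)$ in place of $\mathcal S(\tau,\beta)$.*

*In particular, under the plain third law, $Z(\beta)$ and $E_0$ can be estimated to inverse-polynomial accuracy in time $2^{o(n)}$. Under the integrable law, polynomial memory suffices.*

*Proof. Probes.* Use $\chi=1$ and blocks of $b=\lceil\log^2n\rceil$ qubits. Then $\kappa=3^{\lceil n/b\rceil}$ and $\kappa^{O(\log n)}=e^{O(n/\log n)}$.

Within a block we use the construction of [3]. Read the block as a polynomial $q$ over $\mathbb F_2$, and take the sign given by a uniformly random linear functional of $(1,q,q^3)$. These signs are 4-wise independent. Indeed, the first coordinate excludes dependencies of odd size, and the second excludes size two. If four distinct $q_i$ sum to zero, their cubes sum to $(q_1+q_2)(q_1+q_3)(q_2+q_3)\ne0$.

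Polynomial multiplication takes $O(b\log b\log\log b)$ gates [25]. An entry of the probe is therefore computed by $O(n(\log\log n)^2)$ gates.

*Leaf sampler.* Let $\zeta=t/2\le4\tau$, $L=\lceil\tau n(\log n)^{1/4}\rceil$ and $\theta=\zeta M/L$. Draw $\ell\sim\mathrm{Poisson}(L)$, and independent $Q_i$ equal to $\mathrm{sgn}(c_a)P_a$ with probability $|c_a|/M$. Set
$$V=(I-\theta Q_\ell)\cdots(I-\theta Q_1).$$
Summing over $\ell$ gives $\mathbb EV=e^{-\zeta H}$ and $\mathbb E\,VV^*=e^{\mathcal L}(I)$, where
$$\mathcal L(X)=-\zeta(HX+XH)+L\theta^2\,\mathbb E[QXQ].$$
Expand $e^{\mathcal L}$ as a Dyson series in the last term. The contribution of order $r$ to the trace is $(L\theta^2)^r/r!$ times an average of $\|G(\sigma)\|_F^2$ over schedules on all the qubits. By (5),
$$\mathbb E\|V\|_F^2\le e^{\zeta^2M^2/L}Z(t).$$
The mean of $\lceil e^{\zeta^2M^2/L}\rceil=\exp(O(\tau n/(\log n)^{1/4}))$ copies of $V$ is thus a leaf sampler.

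*Evaluation.* Expanding the product gives
$$u^\top Vv=\sum_{x\in\{0,1\}^n}\ \sum_{e\in\{0,1\}^\ell}(-\theta)^{|e|}\,v(x)\,u^\top Q_\ell^{e_\ell}\cdots Q_1^{e_1}|x\rangle.$$
Each summand follows one walk on the hypercube and equals $(-\theta)^{|e|}$ times a fourth root of unity. A circuit with $O(\ell+n(\log\log n)^2)$ gates computes both $|e|$ and this root. Hence $4(\ell+1)$ applications of Fact 3.8 give the sum exactly.

We have $\Pr(\ell\ge2L+y)\le e^{-y}$. Among $K$ products, all lengths are therefore at most $2L+\ln(K/\delta)$ with probability $1-\delta$. Each evaluation then takes time $\exp(O((L+\ln(K/\delta))/\sqrt{\log n}))$. Theorems 3.3 and 3.4 bound the number of leaf calls, and hence $K$. This proves both time bounds.

*Third law.* Take $\tau=\lceil(\log n)^{1/8}\rceil$. Since $S$ is nonincreasing, the plain law gives $S(\tau)=o(n)$. The integrable law gives $\mathcal S(\tau,\beta)\le n\int_\tau^\infty s(t)\,dt/t+o(n)=o(n)$. □

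### 3.4 Adaptation for Real-Time Dynamics

A unitary has squared Frobenius norm $2^n$, so nesting does not help with $e^{-iTH}$ directly. At low temperature we can first filter out the high energies. Let $\rho=e^{-\beta H}/Z(\beta)$.

**Theorem 3.10.** *Let $H$ be a lattice model with a dissection of width $w$. Let $O$ and $O'$ be Pauli strings or Majorana monomials, with $O'$ on $O(1)$ sites. For $\beta\ge2\tau$ and rational $|T|\le\mathrm{poly}(n)$, the correlation*
$$C(T)=\mathrm{tr}\big(\rho\,e^{iTH}Oe^{-iTH}O'\big)$$
*can be estimated within $\epsilon$, with probability at least $1-\delta$, in polynomial memory and time*
$$\exp\big(O(\tau w+S(\tau)\log n+\tau\log^2n)\big).$$
*(Proof in Appendix B.)*

Under a power law with $D\ge2$, the choice of $\tau$ in Corollary 3.7 gives time $\exp(O(n^\gamma\log n))$.

## 4 The Third-Law Hypothesis

### 4.1 Expected Exponents

Table 1 evaluates Corollary 3.7 at textbook heat-capacity exponents. For interacting systems, these values of $\alpha$ are physical expectations that we do not prove.

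Table 1: Logarithm of the running time for inverse-polynomial accuracy.

| System | $D$ | $\alpha$ | $\ln(\text{time})$ |
|---|---|---|---|
| Conformal chain | 1 | 1 | $O(n^{1/2}\log n)$ |
| Néel antiferromagnet | 2 | 2 | $O(n^{2/3})$ |
| Fermi liquid | 2 | 1 | $O(n^{3/4})$ |
| Néel antiferromagnet | 3 | 3 | $O(n^{3/4})$ |
| Fermi liquid | 3 | 1 | $O(n^{5/6})$ |

### 4.2 A Gapless Class Where It Holds

**Proposition 4.1.** *Let a lattice spin model be, up to an energy shift, a sum of positive semidefinite bounded-range terms with $E_0=0$. Suppose that for every box with sides at most $r$, the sum of the terms inside it has kernel dimension at most $e^{Cr^{D-1}}$ and no nonzero eigenvalue below $r^{-\nu}/C$. Then the power law holds with $\alpha=1/(\nu+D)$.*

*Proof.* Partition the cube into $O(n/r^D)$ boxes and drop the terms between boxes. This can only increase $Z(t)$. For a large constant $C'$ and $t\ge C'r^{\nu+D}$, each box contributes a factor of at most
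$$e^{Cr^{D-1}}+2^{O(r^D)}e^{-tr^{-\nu}/C}\le e^{Cr^{D-1}}+1.$$
Hence $S(t)=O(n/r)$ by (2). Take the largest admissible $r$ up to the side of the cube. For $t<C'$, use $S(t)\le n\ln2$. □

The gap of such a model is at least inverse-polynomial. Corollary 3.7 therefore computes its ground-space expectation values in time $\exp(n^{1-\Omega(1)})$ and polynomial memory.

### 4.3 Hardness With and Without It

Adding a free qubit in a unit field increases $S(t)$ by at most $2e^{-2t}$. Padding with such qubits has two consequences.

First, pad any square-lattice instance on $n'$ qubits to $n=n'^2$ qubits. The result obeys the power law for every $\alpha$. The ground-energy problem in Corollary 3.7 is therefore still QMA-hard [21].

Second, pad any instance to $n=\lceil n'/c\rceil$ qubits. Its residual entropy density is then at most $c$. So extending the $2^{o(n)}$ bound of Theorem 3.9 to any fixed positive residual entropy would give such a bound for all local Hamiltonians. By the size-preserving reduction of [11], this would decide every $n$-qubit QMA verifier with polynomially many gates in time $2^{o(n)}$.

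## 5 Conclusion

Nested probes double the inverse temperature at a cost set by the entropy of the Gibbs state, without bias and without stored vectors. This turns subexponential algorithms at moderate temperature into subexponential algorithms for precise ground energies whenever the third law holds. For the two classes studied here, a classical cost of $2^{\Omega(n)}$ requires extensive residual entropy.

## A Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* For any values of the $m_j$, Lemma 3.2 shows that the final call to Trace has mean $\mathrm{tr}(Oe^{-\beta H})$ and finite variance. That call uses fresh coins, and the $m_j$ range over a finite set. The output is therefore unbiased.

Say that Trace$(j,\cdot)$ *succeeds* if its error is at most $\epsilon Z(t_j)$. If Query$(j,\cdot,\cdot)$ is a $Z(t_j)$-sampler, Lemma 3.2(b) with $r=2$ bounds the second moment of one sample by $4\kappa^2Z(t_j)^2$. By Chebyshev's inequality, the call then fails with probability at most $\delta/(J+2)$.

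Levels $-1$ and $0$ are such samplers by assumption. If the calls producing $\hat Z_{j-1}$ and $\hat Z_j$ succeed, then $\hat Z_{j-1}^2/\hat Z_j$ lies between $\frac16e^{S(t_{j-1})}$ and $\frac92e^{S(t_{j-1})}$. No clipping occurs, and
$$4\kappa e^{S(t_j)}\le4\kappa e^{S(t_{j-1})}\le m_j\le109\kappa e^{S(t_{j-1})}.$$
By Lemma 3.2(a), level $j+1$ is then a $Z(t_{j+1})$-sampler. By induction and a union bound, all $J+2$ calls succeed with probability at least $1-\delta$.

On this event, the number of leaf calls is at most
$$2R(J+2)\prod_{j=0}^{J-1}2m_j\le2R(J+2)(218\kappa)^J\exp\Big(\sum_{j=0}^{J-1}S(t_{j-1})\Big).$$
Monotonicity gives $S(t)\ln2\le\int_{t/2}^tS(u)\,du/u$. If $J\ge1$, then $t_0/4>\tau$, so the sum is at most $\mathcal S(\tau,\beta)/\ln2$. Finally $J=O(\log n)$, and each level of the recursion holds $O(1)$ probes and numbers. □

*Proof of Theorem 3.4.* If $\beta\le8\tau$, use Algorithm 1, which then has $J=0$. Otherwise choose a power of two $r\ge4$ with $t=\beta/r\in(\tau,2\tau]$. Put $K=e^{-tH}$, so that $Z(\beta)=\|K\|_r^r$.

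Let $W$ have $m$ independent probes $z_1,\dots,z_m$ as columns. Set $F=K^{1/2}W/\sqrt m$ and $\Gamma=F^*F$. Then $\|\Gamma\|_r=\|FF^*\|_r$, and (3) gives
$$\mathbb E\|FF^*-K\|_F^2\le\kappa Z(t)^2/m.$$

Form $\hat\Gamma$ as follows. Estimate each off-diagonal entry $z_i^\top Kz_j/m$ by averaging $m$ leaf calls for $K$, and set the diagonal to zero. The off-diagonal entries contribute at most $2Z(2t)/m\le2Z(t)^2/m$ to $\mathbb E\|\hat\Gamma-\Gamma\|_F^2$. The diagonal contributes at most $\kappa Z(t)^2/m$. Since $\|\cdot\|_r\le\|\cdot\|_F$,
$$\mathbb E\big(\|\hat\Gamma\|_r-\|K\|_r\big)^2\le8\kappa Z(t)^2/m.$$

By (2), $\|K\|_r\ge e^{-tE_0}\ge e^{-S(t)}Z(t)$. Take $m\ge64\kappa r^2e^{2S(t)}/(\delta\epsilon^2)$. With probability $1-\delta/2$, the norm $\|\hat\Gamma\|_r$ is then within a factor $1\pm\epsilon/(2r)$ of $\|K\|_r$. In that case $\mathrm{tr}\big((\hat\Gamma^*\hat\Gamma)^{r/2}\big)$ is within a factor $1\pm\epsilon$ of $Z(\beta)$.

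To choose $m$ within a constant factor of this bound, estimate $Z(t)$ and $Z(2t)$ by Algorithm 1 with $J=0$ and total failure probability $\delta/2$. The work is $\mathrm{poly}(n,m)$, and $S(t)\le S(\tau)$. □

## B Proof of Theorem 3.10

Let $\eta=\epsilon/10$, and let $r$ be the least power of two with $r\ge\max(1,|T|)$. By estimating $Z(\tau)$ and $Z(2\tau)$, compute a rational $\bar S$ with $S(\tau)\le\bar S\le S(\tau)+O(1)$.

**Energy tails.** We follow the commutator method of [5]. Suppose $O'$ and all terms act on at most $k$ sites, and the weight at each site is at most $g$. After $j$ commutators with $H$, each summand acts on at most $(j+1)k$ sites. Hence $\|\mathrm{ad}_H^j(O')\|\le(2gk)^jj!$. With $\lambda=\min(1,1/(2gk))$, summing the series gives $\|e^{\lambda H/2}O'e^{-\lambda H/2}\|\le2$.

For $X\in\{\rho^{1/2},O'\rho^{1/2}\}$ it follows that
$$\|e^{\lambda(H-E_0)/2}X\|_F^2\le4\tilde Z(\beta-\lambda)/\tilde Z(\beta)\le4e^{\lambda\bar S/\tau}.$$
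The last step uses the convexity and nonnegativity of $\ln\tilde Z$, the bounds $\beta-\tau\ge\tau\ge\lambda$, and (2).

Choose an integer $E=\bar S/\tau+O(\log n)$ with
$$E\ge\bar S/\tau+1+(2/\lambda)\ln(2r/\eta).$$
The projection of $X$ onto energies above $E_0+E-1$ then has Frobenius norm at most $\eta$.

**The filter.** Let $\theta=1/(4E)$ and $d=\lceil2\tau E\rceil$. Use Theorem 3.6 to find $E_*\in[E_0-1,E_0]$ with $e^{\theta E_*}$ rational. Define
$$f(y)=\Pr[\mathrm{Binomial}(2d,y)\ge d]=\sum_{j=d}^{2d}f_jy^j.$$
Expanding the binomial probabilities gives $\sum_j|f_j|\le9^d$. On $[0,1]$ we have $0\le f\le1$. On $[3/4,1]$, Hoeffding's inequality gives $1-f\le e^{-d/4}\le\eta/r$.

Set
$$A=f\big(e^{-\theta(H-E_*)}\big)\,e^{-iTH/r}=\sum_{j=d}^{2d}f_je^{j\theta E_*}e^{-(j\theta+iT/r)H}.$$
Then $\|A\|\le1$. At energies up to $E_0+E-1$, the argument of $f$ is at least $e^{-1/4}>3/4$. So $\|(A^r-e^{-iTH})X\|_F\le2\eta$ for both choices of $X$. By Cauchy–Schwarz,
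$$\big|C(T)-\mathrm{tr}\big(\rho^{1/2}(A^r)^*OA^rO'\rho^{1/2}\big)\big|\le4\eta.\tag{6}$$

**Sampling.** Each exponent $\zeta=j\theta+iT/r$ has $|\zeta|\le3\tau$ and $2\,\mathrm{Re}\,\zeta\ge\tau$. Moreover $e^{2j\theta E_*}Z(2j\theta)\le\tilde Z(\tau)\le e^{\bar S}$. Proposition 3.5 and the triangle inequality give a $B$-sampler for $A$ with $B=81^de^{\bar S}$. The triangle inequality also gives $\|A\|_F^2\le B$, and every positive power of $A$ obeys this bound because $\|A\|\le1$.

Apply Lemma 3.2(a) $\log_2r$ times with $m=\lceil4\kappa B\rceil$. This gives a $B$-sampler for $A^r$, running in time $B^{O(\log n)}e^{O(\tau w)}$. The probes are real, so conjugation also gives a sampler for $(A^r)^*$. Algorithm 1 supplies a $Z(\beta)$-sampler for $e^{-\beta H/2}$.

Now apply Lemma 3.2(b) to the four factors $e^{-\beta H/2}$, $(A^r)^*$, $OA^r$ and $O'e^{-\beta H/2}$. Its mean is $Z(\beta)$ times the trace in (6), and its second moment is at most $16\kappa^4B^2Z(\beta)^2$. Average $O(B^2/(\delta\eta^2))$ samples, and divide by an estimate of $Z(\beta)$ with relative error $\eta$. The total error is at most $\epsilon$.

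The time bound follows from $\ln B=O(S(\tau)+\tau\log n)$ and $\mathcal S(\tau,\mathrm{poly}(n))=O(S(\tau)\log n)$. □

## C Bit Complexity

All weights are Gaussian rationals, and all arithmetic is exact. Only the order of the times in a schedule is used, so their bits are drawn on demand. Discrete laws are sampled exactly by inversion, also with bits drawn on demand.

The geometric counts, the Poisson counts and the numbers of bits drawn all have exponential tails beyond a polynomial threshold. Because the $m_j$ are clipped, there are at most $\exp(\mathrm{poly}(n))$ recursive calls. With probability $1-\delta$, all these quantities are therefore at most some $K=\mathrm{poly}(n)$.

On this event, each tree node in Proposition 3.5 contributes a factor $m_\Lambda K!\,q^K$ to a common denominator, where $q$ clears the denominators of the $\zeta c_a$. There are fewer than $2n$ nodes, and $|\omega|\le2e^{2|\zeta|w_\Lambda}$. Leaf outputs thus have a common denominator and numerators of polynomial length. The same holds in Section 3.3, where each product evaluates to a polynomial in $\theta$ of degree at most $K$, with Gaussian integer coefficients of $O(n+K)$ bits.

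Each nesting level at most doubles the length and adds $O(\log m_j)$ bits. After $O(\log n)$ levels the length is still polynomial.

## D Limitations

The subexponential bounds require a form of the third law. We do not prove one for the Hubbard or antiferromagnetic Heisenberg models, and it fails for systems with extensive ground-state degeneracy. Without entropy decay, cooling costs $\exp(O(n\log\beta))$, as in Savitch's recursion. The dense Sherrington–Kirkpatrick model studied in [13] has $M=\Theta(n^{3/2})$ and lies outside both of our classes.

Theorem 3.9 depends on Fact 3.8, whose sources are unrefereed preprints. The lattice results do not. All results are asymptotic, the constants have not been optimized, and we report no experiments.
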